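# The Sample Complexity of Policy Difference Estimation in Tabular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narang, Wagenmaker, Ratliff and Jamieson showed that policy identification becomes cheaper when one estimates how each policy's value differs from that of a reference policy. How many episodes does it take to estimate these differences? A single value costs at least order $1/\epsilon$ episodes on every instance. A difference can cost far less, and the terms usually treated as lower order then decide the complexity. We give an explicit formula that holds for every tabular MDP with bounded rewards and every set of deterministic policies. At high confidence it is tight up to powers of the horizon, and it has no additive remainder. Beyond the first-order cost it has four terms, one of which is the top eigenvalue of a product of two covariance matrices. The same method determines the cost of identifying an $\epsilon$-optimal policy among all policies, whenever rewards are noisy and that cost is below $1/\epsilon$.

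## 1 Introduction

Suppose a platform wants to change how it handles a rare situation, such as an item going out of stock. The new policy $\pi$ and the incumbent $\bar\pi$ behave identically in most episodes, so most of the noise in their returns is shared. The experimenter may also be able to create the rare situation on purpose. Estimating $V^\pi-V^{\bar\pi}$ should then be much easier than estimating either value.

Narang et al. [1] turned this observation into an algorithm, PERP, which identifies an $\epsilon$-optimal policy in a class $\Pi$ by repeatedly estimating such differences. Up to logarithms, it uses
$$
H^4\rho_\Pi+\max_{\pi\in\Pi}\frac{H\,U(\pi,\pi^\star)}{\max\{\epsilon,\Delta(\pi)\}^2}+\frac{\mathrm{poly}(S,A,H)}{\max\{\epsilon,\Delta_{\min}\}^{5/3}}
$$
episodes. Here $\rho_\Pi$ is an experimental design over differences of visitation vectors, and $U$ pays for learning where the reference policy goes. On the example that motivates their work, the first two terms are $O(1/\epsilon)$ and the third dominates. So the bound does not reveal how cheap differences can be. We ask about the estimation step itself:

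> *On a given MDP, how many episodes are needed to estimate every difference $V^\pi-V^{\bar\pi}$, $\pi\in\Pi$, to accuracy $\epsilon$?*

The answer is richer than a variance divided by $\epsilon^2$. Consider the following MDP with $H=3$.

- At the initial state, action $a_1$ leads to each of $z_1,z_2$ with probability $p$, and otherwise to $z_0$. Actions $a_2$ and $a_3$ lead surely to $z_1$ and $z_2$, respectively.
- The pairs $(z_1,a_1)$ and $(z_2,a_2)$ lead to state $o_1$. All other pairs of the second step lead to $o_0$.
- The reward at $o_0$ is $1/2$. The reward at $o_1$ has mean $1/2+\gamma$, with $\gamma\ge0$, and standard deviation $\varsigma$. All other rewards are zero.

Let $\bar\pi$ always play $a_1$, and let $\pi$ switch to $a_2$ at $z_1$ and $z_2$.

**Proposition 1.** *On this MDP, uniformly in $(p,\gamma,\varsigma)$ and up to logarithms, the number of episodes needed to estimate $V^\pi-V^{\bar\pi}$ to accuracy $\epsilon$ is of order*
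$$
\frac{p\gamma^2}{\epsilon^2}+\frac{p+\gamma+\varsigma\sqrt p}{\epsilon}+\Big(\frac{\varsigma}{\epsilon}\Big)^{2/3}+\frac1{\sqrt\epsilon}.
$$

Each of the six terms dominates for some parameters. For instance, take $\gamma=0$, $\varsigma=1/2$ and $p=\sqrt\epsilon$. Both $U$ and the asymptotic variance vanish, and the complexity is $\epsilon^{-3/4}$. We show that these six effects account for the complexity of every instance.

**Contributions.**

1. We characterize the instance-dependent complexity of policy difference estimation (Theorem 1). The upper and lower bounds hold for arbitrary reward laws on $[0,1]$, with no reachability or gap assumption.
2. A value difference is a polynomial of degree $H$ in the model. We show that interactions of order three or more never determine its complexity, and that alternatives changing the transitions of two layers suffice for the lower bound.
3. For identification among all policies, we replace both the $U$ term and the remainder of PERP by one explicit quantity $K\le1/\epsilon$. We prove that $K$ is necessary when rewards are noisy (Theorem 2).

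## 2 Related Work

**Instance-dependent policy identification.** The bounds of MOCA [2], PEDEL [3] and PERP [1] all carry additive remainders. Al-Marjani et al. [4] prove a lower bound of order $\rho_\Pi$ for Gaussian rewards, using alternatives that keep the transitions fixed. Kone and Jamieson [5] obtain asymptotic optimality for exact identification as $\delta\to0$. Their complexity is defined by an optimization over alternative MDPs, as is the complexity of policy testing in [6], where that optimization is shown to be nonconvex. We evaluate the corresponding optimization for differences, up to powers of $H$.

**Policy evaluation and A/B testing.** Several works evaluate multiple policies by online exploration [7, 8, 9]. They estimate each value, so they cannot use fewer than order $1/\epsilon$ episodes. Our variance term is the familiar efficiency bound of off-policy evaluation [10], applied to a difference. Glynn et al. [11] optimize such an asymptotic variance for comparing two Markov chains. Farias et al. [12] expand a treatment effect in the distance between two policies, whereas we expand in the model error.

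**Techniques.** Measuring the difficulty of a functional by its modulus of continuity goes back to Donoho and Liu [13]. Our algorithm follows the estimate, allocate and verify pattern of instance-optimal decision making [14, 15], and we claim no novelty for that pattern. Our covering numbers are minimum flows in the sense of [16].

## 3 Preliminaries and Problem Setting

We write $a\lesssim b$ if $a\le(2H)^cb$ for a universal constant $c$. The letters $c,C$ denote universal constants, and $0/0=0$.

**Tabular MDPs.** States lie in disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, each of size at most $S$, followed by a terminal state. There are $A\ge2$ actions. Playing the pair $x=(s,a)$ yields a reward $R\sim\nu_x$ in $[0,1]$ and, independently, a state $s'\sim P_x$ in the next layer. The reward has mean $r_x$ and standard deviation $\mathrm{sd}_x$. We write $\mathrm{Var}_x$ for variance over $(R,s')$. The learner knows the layers and actions, and nothing about the model $M=(\nu_x,P_x)_x$.

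Let $\phi^\pi_s(x)$ be the probability that $\pi$, started at $s$, plays $x$. Put $\phi^\pi=\phi^\pi_{s_1}$ and $V^\pi(s)=\langle\phi^\pi_s,r\rangle$. Let $w^\pi(s)$ be the probability that $\pi$ visits $s$ from $s_1$.

**Differences.** Fix a deterministic reference policy $\bar\pi$ and a set $\Pi$ of deterministic policies, not all equal to $\bar\pi$. Bars denote quantities of $\bar\pi$. In particular, $\bar\phi_x$ is the visitation vector obtained by playing $x$ and then following $\bar\pi$. Define
$$
d^\pi_s=\phi^\pi_s-\bar\phi_s,\qquad d^\pi=d^\pi_{s_1},\qquad G^\pi(s)=V^\pi(s)-\bar V(s),\qquad D^\pi=G^\pi(s_1).
$$
The *deviations* of $\pi$ are the pairs $\mathcal Z^\pi=\{(z,\pi(z)):\pi(z)\ne\bar\pi(z)\}$. On them $d^\pi=\phi^\pi$. The performance difference lemma [17], applied to every reward vector, gives
$$
d^\pi_s=\sum_{x=(z,a)\in\mathcal Z^\pi}\phi^\pi_s(x)\,(\bar\phi_x-\bar\phi_z).\tag{1}
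$$

**Allocations.** An *allocation* of size $|n|=N$ is a vector $n=N\phi^\omega$, where $\omega$ is a stochastic Markov policy. Sums of allocations are allocations. For $0\le h\le H$, let $n^{(h)}$ be the allocation of size $N$ that follows $\omega$ for $h$ steps and $\bar\pi$ afterwards. Put $n^\downarrow=\sum_hn^{(h)}$. Then
$$
n^\downarrow\ge n,\qquad|n^\downarrow|=(H+1)|n|,\qquad\sum_{x=(z,a)}n_x(\bar\phi_x+\bar\phi_z)\le2n^\downarrow.\tag{2}
$$
The last inequality holds because layer $h$ contributes at most $n^{(h)}+n^{(h-1)}$.

**The learning problems.** An algorithm plays episodes adaptively and stops at an almost surely finite time $\tau$. It is *$(\epsilon,\delta)$-accurate* if, on every model, its estimates satisfy $\max_{\pi\in\Pi}|\widehat D^\pi-D^\pi|\le\epsilon$ with probability at least $1-\delta$. It is *$(\epsilon,\delta)$-PAC* if it instead returns an $\epsilon$-optimal deterministic policy with that probability. Throughout, the inputs satisfy $0<\epsilon\le1/512$ and $0<\delta\le1/16$.

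## 4 What Does It Cost to Estimate a Difference?

**First-order cost.** An observation at $x$ influences $D^\pi$ through
$$
\psi^\pi_x=\phi^\pi(x)\big(R+V^\pi(s')\big)-\bar\phi(x)\big(R+\bar V(s')\big).
$$
Let $T_1(\epsilon)$ be the least size of an allocation $n$ such that, for all $\pi\in\Pi$,
$$
\text{(a)}\ \ \sum_x\big(|d^\pi(x)|-\epsilon n_x\big)_+\le\epsilon,\qquad
\text{(b)}\ \ \sum_x\frac{\mathrm{Var}_x(\psi^\pi_x)}{n_x+|d^\pi(x)|/\epsilon}\le\epsilon^2.\tag{3}
$$
This is a convex program. Condition (a) guards against outcomes too rare to have been observed, and (b) controls the variance.

**Second-order cost.** Let $\sigma_x^2=\mathrm{Var}_x(R+\bar V(s'))$. Define two symmetric matrices indexed by states:
$$
\Sigma^\pi_n(s,z)=\sum_x\frac{d^\pi_s(x)\,d^\pi_z(x)\,\sigma_x^2}{n_x},\qquad
F^\top\Gamma^\pi_nF=\sum_x\frac{\phi^\pi(x)^2\,\mathrm{Var}_x(F(s'))}{n_x}.
$$
The first describes uncertainty about the difference from each possible starting state. The second describes uncertainty about which states are visited. Set
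$$
g=\max_{\pi,s}|G^\pi(s)|,\qquad
\zeta=\inf_{\mu}\max_\pi\lambda_{\max}(\Gamma^\pi_\mu\Sigma^\pi_\mu)^{1/2},\qquad
\chi=\inf_\mu\max_{\pi,s}\Sigma^\pi_\mu(s,s),
$$
$$
\kappa=\min\{|n|:\ n_x\ge1\text{ for all }x\in\textstyle\bigcup_\pi\mathcal Z^\pi\}.
$$
The infima run over allocations of size one that are positive on every reachable pair. The maxima over $s$ include states that no policy in $\Pi$ visits. Finally, define
$$
T_2(\epsilon)=\frac{g+\zeta}{\epsilon}+\frac{\chi^{1/3}}{\epsilon^{2/3}}+\sqrt{\frac\kappa\epsilon},\qquad
T(\epsilon)=T_1(\epsilon)+\min\Big\{T_2(\epsilon),\frac1\epsilon\Big\}.
$$
If some deviation is unreachable, then $\kappa=T_2=\infty$. Otherwise (1) shows that every $d_s^\pi$ is supported on reachable pairs, so the matrices are finite.

### 4.1 Main Result

Write $\iota=\log(1/\delta)+\mathrm{poly}(S,A,H)\log^3(1/\epsilon)$.

**Theorem 1.** *There is a universal constant $c$ such that, with $C_H=(2H)^c$, the following hold on every model $M$.*

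1. *Every $(\epsilon,\delta)$-accurate algorithm has $\mathbb E_M[\tau]\ge C_H^{-1}\,T(C_H\epsilon)\log(1/\delta)$.*
2. *Algorithm 1 is $(\epsilon,\delta)$-accurate and has $\mathbb E_M[\tau]\le C_H\,T(\epsilon/C_H)\,\iota$.*

For an A/B test, the formula reduces to powers of $\epsilon$. Rescaling $\epsilon$ by $C_H$ then costs only powers of $H$.

**Corollary 1.** *Let $\Pi=\{\pi\}$, and put $\mathcal V=\inf_\mu\sum_x\mathrm{Var}_x(\psi^\pi_x)/\mu_x$ and $\lambda=\inf_\mu\max_x|d^\pi(x)|/\mu_x$. Then $T(\epsilon)$ is within a factor $O(H)$ of*
$$
\frac{\mathcal V}{\epsilon^2}+\frac\lambda\epsilon+\min\Big\{\frac{g+\zeta}{\epsilon}+\frac{\chi^{1/3}}{\epsilon^{2/3}}+\sqrt{\frac\kappa\epsilon},\ \frac1\epsilon\Big\}.
$$

The two leading quantities of [1] arise as upper bounds on the variance term. Indeed,
$$
\mathrm{Var}_x(\psi^\pi_x)\le2H^2d^\pi(x)^2+2\bar\phi(x)^2\mathrm{Var}_x(G^\pi).
$$
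The first summand gives their design. For the second, note that $G^\pi$ is the value of $\bar\pi$ for the reward $q(s)=V^\pi(s)-Q^\pi(s,\bar\pi(s))$. The law of total variance therefore gives
$$
\sum_x\bar\phi(x)\mathrm{Var}_x(G^\pi)\le H\sum_h\mathbb E_{\bar\pi}[q(s_h)^2]=H\,U(\pi,\bar\pi).
$$

### 4.2 The Main Insight: Second Order Is Enough

After $N$ episodes, the learner cannot exclude a transition of probability $1/N$ into any chosen state $s$. Such a transition moves $D^\pi$ by about $G^\pi(s)/N$. The learner must therefore establish that $|G^\pi(s)|\lesssim N\epsilon$ at every state. This is automatic when $N\ge1/\epsilon$. For smaller $N$, it constrains the true value of $G^\pi(s)$, its statistical error, and the effect of unseen rewards. These constraints give $g$, $\chi$ and $\kappa$. The term $\zeta$ is the product of an error in where the policies go and an error in how they differ once there.

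To show that nothing else contributes, we need a divergence between models. Let $\mathsf h^2(P,P')=\sum_s(\sqrt{P(s)}-\sqrt{P'(s)})^2$. Call $\ell$, with entries in $[0,2]$, *admissible* for a second model $M'$ if, for all $x$,
$$
\mathsf h^2(P_x,P'_x)\le\ell_x,\qquad|r'_x-r_x|\le\mathrm{sd}_x\sqrt{\ell_x}+\ell_x.
$$
Let $\ell(M,M')$ be the least admissible vector that also satisfies $|\mathrm{sd}'_x-\mathrm{sd}_x|\le\sqrt{\ell_x}$. Primes denote quantities of $M'$, and $\partial_xf=\mathbb E'_xf-\mathbb E_xf$.

Fix $\pi$ and drop it from the notation for $d,G,D,\psi,\mathcal Z,\Sigma,\Gamma$. For a vector $y$ indexed by pairs, put
$$
F_y(s)=\sum_xd_s(x)\sigma_xy_x.
$$
Also put
$$
u_x=\partial_x(R+\bar V),\qquad\mathcal L=\sum_x\partial_x\psi_x,\qquad b_x=\langle\bar\phi_x+\bar\phi_z,\ell\rangle\quad\text{for }x=(z,a).
$$

**Lemma 1 (Expansion).** *Let $\ell$ be admissible for $M'$. Then*
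$$
|D'-D-\mathcal L|\lesssim\langle\phi^\pi+\bar\phi,\ell\rangle.\tag{4}
$$
*There is a vector $y$ with $|y_x|\le3\sqrt{\ell_x}$ and $|u_x-\sigma_xy_x|\le H\ell_x$. For any such $y$,*
$$
\big|D'-D-\mathcal L-\langle\phi^\pi,\partial F_y\rangle\big|\lesssim\sum_{x\in\mathcal Z}\phi^\pi(x)b_x+\langle\phi^\pi,\ell\rangle\Big(g+\|F_y\|_\infty+\max_{x\in\mathcal Z}b_x\Big).\tag{5}
$$

The remainder in (4) is at best of order $1/N$, so it is useful only when $N\ge1/\epsilon$. Every term on the right of (5) is one that any accurate algorithm is forced to control. We therefore use (5) in both halves of Theorem 1.

## 5 Achieving Theorem 1: Design and Verify

An *answer* is a vector of estimates or a policy, depending on the task. A *certificate* for $M$ is an allocation $m$ together with an answer that is correct for every $M'$ with $\langle m,\ell(M,M')\rangle\le1$. Its size is $|m|$. Lemma 1 yields small certificates, but they depend on the unknown model. The algorithm finds one using a pilot estimate and checks it on fresh data.

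Let $\mathsf L_\omega(M,M')=\langle\phi^\omega,\ell(M,M')\rangle$, with visitations computed in the first argument. For a sufficiently large $C$, let
$$
\beta(J,\delta)=C\big(\log(1/\delta)+S^2AH\log(2SAHJ)\big).
$$

**Algorithm 1.** For $k=1,2,\dots$, set $N_k=2^k$ and $\delta_k=\delta/(100k^2)$, and do the following.

1. **Pilot.** Use reward-free exploration (Appendix D) to build $\widehat M$ such that $\max_\omega\mathsf L_\omega(M,\widehat M)\le1/(H^2N_k)$ with probability at least $0.97$.
2. **Design.** Find a policy $\omega$ for which one answer is correct on all $M'$ with $\mathsf L_\omega(\widehat M,M')\le16/N_k$. If there is none, go to the next epoch.
3. **Verify.** Play $\omega$ for $J$ episodes, where $J$ is least with $J\ge13N_k\beta(J,\delta_k)$. Let $J_x$ be the visit counts and $\widetilde M$ the empirical model of these episodes. If one answer is correct on all $M'$ with $\sum_xJ_x\ell_x(M',\widetilde M)\le\beta(J,\delta_k)$, return it.

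**Proposition 2.** *Algorithm 1 returns an incorrect answer with probability at most $\delta$. If $M$ has a certificate of size at most $N$, where $N\ge1$, then*
$$
\mathbb E_M[\tau]\le CN\big(\log(1/\delta)+\mathrm{poly}(S,A,H)\log^3(2N)\big).
$$

## 6 When Does $\rho_\Pi$ Suffice for the Class of All Policies?

The counterexample to the sufficiency of $\rho_\Pi$ in [1] uses a class containing no optimal policy of the MDP. Now let $\Pi$ consist of all deterministic policies. Let $\bar\pi=\pi^\star$ be optimal from every state. Put $\Delta(\pi)=-D^\pi$, and put $\Delta_x=V^\star(s)-Q^\star(s,a)$ for $x=(s,a)$. Define
$$
\rho_\Pi=\inf_\mu\max_\pi\frac{\sum_xd^\pi(x)^2/\mu_x}{\max\{\epsilon,\Delta(\pi)\}^2}.
$$
This is within a factor $H$ of the layer-by-layer definition in [1]. Also define
$$
\kappa(t)=\min\big\{|n|:\ n_x\ge\max\{\Delta_x,t\}^{-2}\text{ for all }x=(s,a)\text{ with }a\ne\pi^\star(s)\big\},
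$$
$$
K=\min\Big\{\frac1\epsilon,\ \inf_{t>0}\Big(\kappa(t)+\frac t\epsilon\Big)\Big\}.
$$
The learner may spend $\kappa(t)$ episodes making its policy nearly $t$-optimal from every state. After that, it only has to exclude unseen transitions of probability $\epsilon/t$.

**Theorem 2.** *Algorithm 1, with policies as answers, is $(\epsilon,\delta)$-PAC, and on every model*
$$
\mathbb E_M[\tau]\le C\,(H^2\rho_\Pi+H^4K)\,\iota.
$$
*If the rewards of $M$ are Bernoulli with means in $[1/4,3/4]$, every $(\epsilon,\delta)$-PAC algorithm has*
$$
\mathbb E_M[\tau]\ge cH^{-3}\min\{\rho_\Pi+K,\ 1/\epsilon\}\log(1/\delta).
$$

Since $K\le1/\epsilon$, on such models $\rho_\Pi$ suffices at high confidence, up to powers of $H$, exactly when $K\lesssim\rho_\Pi$.

The quantities $K$ and $U$ can move in opposite directions. Take $H=A=2$. At $s_1$, action $a_1$ leads to $s_3$ with probability $\epsilon$ and otherwise to $s_2$, while $a_2$ leads surely to $s_3$. Rewards are Bernoulli. Action $a_1$ always has mean $1/2$. Action $a_2$ has mean $1/4$ at $s_1$ and $s_2$, and mean $1/2-\gamma$ at $s_3$, where $0\le\gamma\le1/4$.

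Uniform exploration gives $\rho_\Pi=O(1)$. The $U$ term of PERP has order $1+\gamma^2/\epsilon$, whereas the true complexity has order $K\asymp\min\{\gamma^{-2},\epsilon^{-2/3}\}$. So the $U$ term is neither necessary nor, together with $\rho_\Pi$, sufficient.

## 7 Discussion

We have determined the cost of estimating policy differences on every instance, including the range below $1/\epsilon$ in which no individual value can be estimated.

**Limitations and future work.** We have not optimized the powers of $H$. The polynomial in $\iota$ multiplies the whole upper bound, so our bounds match up to powers of $H$ only when $\log(1/\delta)$ dominates $\iota$. At moderate confidence and for small classes, PERP can have a better leading term. Algorithm 1 is not computationally efficient as stated. Stochastic target policies, and an equally explicit formula for identification in an arbitrary class, remain open.

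## A Technical Results

Fix $M'$ and an admissible $\ell$. Call $f=\alpha R+f_2(s')$ *additive*, and let $\operatorname{osc}f=|\alpha|+\max f_2-\min f_2$.

Write $P'_x-P_x=2\sqrt{P_x}\,\xi+\xi^2$, where $\xi=\sqrt{P'_x}-\sqrt{P_x}$. Centering $f_2$ and applying Cauchy–Schwarz gives the first bound below. The second follows because total variation is at most $\mathsf h$ and $|r'_x-r_x|\le2\sqrt{\ell_x}$.
$$
|\partial_xf|\le3\sqrt{\ell_x\mathrm{Var}_xf}+\ell_x\operatorname{osc}f,\qquad|\partial_xf|\le2\sqrt{\ell_x}\operatorname{osc}f.\tag{6}
$$

**Lemma 2.** *Let $\phi,\phi'$ be the visitation vectors of one Markov policy in $M$ and $M'$, from a common starting state or pair. Put $\eta=\langle\phi,\ell\rangle$.*

1. *If $f\ge0$, then $\langle\phi',f\rangle\le2\langle\phi,f\rangle+2H^2\eta\|f\|_\infty$. This also holds with $\phi,\phi'$ exchanged and the same $\eta$.*
2. *If $|f_x|\le B\sqrt{\ell_x}$ for all $x$, then $|\langle\phi'-\phi,f\rangle|\le4H^2B\eta$.*

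*Proof.* Consider the hybrid models that use $P$ up to some layer and $P'$ afterwards. The state-action trajectory laws of consecutive hybrids have squared Hellinger distance $\sum_x\phi(x)\mathsf h^2(P_x,P'_x)$, summed over the layer where they differ. By the triangle and Cauchy–Schwarz inequalities, the two extreme laws have squared distance at most $H\eta$. The same bound holds for the marginal on each layer. Hence $\xi=\sqrt{\phi'}-\sqrt\phi$ satisfies $\|\xi\|_2^2\le H^2\eta$.

Part 1 follows from $\phi'\le2\phi+2\xi^2$ and $\phi\le2\phi'+2\xi^2$. Part 2 follows from $\phi'-\phi=2\sqrt\phi\,\xi+\xi^2$, Cauchy–Schwarz, and $\ell\le2$. ∎

**Proof of Lemma 1.** Telescoping the Bellman equations gives $V'^\pi(s)-V^\pi(s)=\langle\phi'^\pi_s,\partial(R+V^\pi)\rangle$. Subtracting the same identity for $\bar\pi$ yields
$$
G'(s)-G(s)=\langle d'_s,u\rangle+\langle\phi'^\pi_s,\partial G\rangle.\tag{7}
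$$
By definition, $\mathcal L=\langle d,u\rangle+\langle\phi^\pi,\partial G\rangle$. Inequality (4) now follows from (6) and Lemma 2(2). For the existence of $y$, clip $u_x$ to $\pm3\sigma_x\sqrt{\ell_x}$ and use (6).

For (5), put $\eta=\langle\phi^\pi,\ell\rangle$. Lemma 2(2) gives $|\langle\phi'^\pi-\phi^\pi,\partial G\rangle|\lesssim g\eta$, so it remains to expand $\langle d',u\rangle$.

For $x=(z,a)\in\mathcal Z$, let $e_x=\langle\bar\phi_x-\bar\phi_z,\sigma y\rangle$, and let $e=0$ elsewhere. By Lemma 2(2) and the choice of $y$,
$$
|\langle\bar\phi'_x-\bar\phi'_z,u\rangle-e_x|\lesssim b_x\qquad(x\in\mathcal Z).
$$
Apply (1) in $M'$, and then Lemma 2(1):
$$
|\langle d',u\rangle-\langle\phi'^\pi,e\rangle|\lesssim\sum_{x\in\mathcal Z}\phi'^\pi(x)b_x\lesssim\sum_{x\in\mathcal Z}\phi^\pi(x)b_x+\eta\max_{x\in\mathcal Z}b_x.
$$
By (1) in $M$, the function $F_y$ is the value of $\pi$ in $M$ for the reward $e$. Telescoping again,
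$$
\langle\phi'^\pi,e\rangle=F_y(s_1)+\langle\phi'^\pi,\partial F_y\rangle.
$$
By Lemma 2(2), replacing the last $\phi'^\pi$ by $\phi^\pi$ costs $\lesssim\eta\|F_y\|_\infty$. Finally, (1) gives
$$
|F_y(s_1)-\langle d,u\rangle|\le H\langle|d|,\ell\rangle\le H\sum_{x\in\mathcal Z}\phi^\pi(x)b_x.
$$
Adding these errors proves (5). ∎

We record two further facts. First, suppose $M'$ differs from $M$ in only one layer. Visitations on that layer are unchanged, so the primes on the right of (7) can be dropped. In particular, $D'-D=\mathcal L$.

Second, $\Sigma_n=BB^\top$ for $B_{s,x}=d_s(x)\sigma_x/\sqrt{n_x}$. Maximizing over $y$ with $\sum_xn_xy_x^2\le1$ therefore gives
$$
\max_yF_y(s)^2=\Sigma_n(s,s),\qquad\max_yF_y^\top\Gamma_nF_y=\lambda_{\max}(\Gamma_n\Sigma_n).\tag{8}
$$
Both quantities are nonincreasing in $n$. They are homogeneous of degrees $-1$ and $-2$, respectively.

## B Policy Differences: Upper Bound

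**Proof of Theorem 1(2).** Let $N=T(\epsilon)$. Let $n$ be the sum of $N\bar\phi$ and an allocation attaining $T_1(\epsilon)$. If $N<1/\epsilon$, then $N\ge T_2(\epsilon)$. In that case, also add allocations of size $N$ that are optimal within a factor two for $\zeta$, $\chi$ and $\kappa$. Put $m=n^\downarrow$, so that $|m|\lesssim N$.

Let $\ell=\ell(M,M')$ satisfy $\langle m,\ell\rangle\le1$, and fix $\pi$. We show that $|D'-D|\lesssim\epsilon$.

*First-order terms.* By (2), we have $\langle n,\ell\rangle\le1$ and $\langle n,b\rangle\le2$. Also $b\le4H$. Condition (3a) implies $\langle|d|,f\rangle\le\epsilon(\langle n,f\rangle+\|f\|_\infty)$ for every $f\ge0$. Hence
$$
\langle|d|,\ell\rangle\le3\epsilon,\qquad\sum_{x\in\mathcal Z}\phi^\pi(x)b_x\lesssim\epsilon,\qquad\langle\bar\phi,\ell\rangle\le\frac1N,\qquad\langle\phi^\pi,\ell\rangle\le\frac1N+3\epsilon.\tag{9}
$$
Since $\psi_x=d(x)(R+V^\pi)+\bar\phi(x)G$,
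$$
\operatorname{osc}\psi_x\le H|d(x)|+2g\bar\phi(x).\tag{10}
$$
We have $\langle n+|d|/\epsilon,\ell\rangle\le4$. Thus (6), Cauchy–Schwarz and (3b) give $|\mathcal L|\le6\epsilon+3H\epsilon+2g/N$. Since $g\le H$ and $N\ge\min\{g,1\}/\epsilon$, it follows that $|\mathcal L|\lesssim\epsilon$. If $N\ge1/\epsilon$, then (4) and (9) finish the argument.

*Second-order terms.* Suppose $N<1/\epsilon$, so that $\langle\phi^\pi,\ell\rangle\le4/N$. On deviations, $b_x\le2/n_x\lesssim\kappa/N\le N\epsilon$. The vector $y$ of Lemma 1 has $\sum_xn_xy_x^2\le9$, so (8) gives
$$
\|F_y\|_\infty\lesssim\sqrt{\chi/N}\le N\epsilon,\qquad(F_y^\top\Gamma_nF_y)^{1/2}\lesssim\zeta/N\le\epsilon.
$$
Also $g\le N\epsilon$, so the right side of (5) is $\lesssim\epsilon$. By (6) and Cauchy–Schwarz,
$$
|\langle\phi^\pi,\partial F_y\rangle|\le3(F_y^\top\Gamma_nF_y)^{1/2}+2\|F_y\|_\infty\langle\phi^\pi,\ell\rangle\lesssim\epsilon.
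$$
This proves $|D'-D|\lesssim\epsilon$.

*Conclusion.* Run this construction at accuracy $\epsilon/C_H$. With the true differences as the answer, it gives a certificate of size $O(H\,T(\epsilon/C_H))$, and Proposition 2 applies. To bound the logarithm there, consider the uniform mixture of the policies that maximize the visitation of each pair. This design shows that $T(\epsilon)$, and also $\rho_\Pi$, is at most $\mathrm{poly}(S,A,H)/\epsilon^2$. ∎

**Proof of Corollary 1.** Clearly $T_1\le\mathcal V/\epsilon^2+\lambda/\epsilon$. For the converse, let $n$ attain $T_1$. It suffices to find an allocation $m\ge|d|/\epsilon$ of size $O(HT)$, since then $\lambda/\epsilon\le|m|$ and $\mathcal V/\epsilon^2\le|n+m|$.

If $T\ge1/\epsilon$, take $m=(\phi^\pi+\bar\phi)/\epsilon$. Otherwise $\kappa\le T^2\epsilon\le T$. Let $n'$ be $n$ plus an allocation attaining $\kappa$. On deviations, (3a) gives $\phi^\pi(x)\le\epsilon(n_x+1)\le\epsilon n'_x$. By (1) and (2), $m=2(n')^\downarrow$ works. ∎

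**Proof of Proposition 1.** We have $G(z_1)=-\gamma$ and $G(z_2)=\gamma$, with $G=0$ elsewhere. So $g=\gamma$. The vector $d$ has four nonzero entries, each of magnitude $p$, all at noiseless pairs of the second layer. Hence $\lambda=4p$, $\mathcal V=2p\gamma^2$ and $\kappa=2$.

The function $F_y$ equals $\mp\varsigma\,y_{(o_1,a_1)}$ at $z_1,z_2$ and vanishes elsewhere. By (8), $\chi=\varsigma^2$ and
$$
\zeta^2=\inf_\mu\frac{2p\varsigma^2}{\mu_{(s_1,a_1)}\,\mu_{(o_1,a_1)}}\asymp p\varsigma^2.
$$
Each term of $T_2$ is $O(1/\epsilon)$, so Theorem 1 and Corollary 1 give the claim. ∎

## C Policy Differences: Lower Bound

### C.1 Plausible models

Fix an algorithm, for either task, that errs with probability at most $\delta$ on every model. We may assume $\mathbb E_M[\tau]<\infty$. Let $n^0_x$ be its expected number of visits to $x$ in $M$, multiplied by $8/\log(1/\delta)$. Expected counts satisfy the flow equations, so $n^0$ is an allocation of size $8\mathbb E_M[\tau]/\log(1/\delta)$.

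Let $\mathrm{KL}_x$ be the divergence from $M$ to $M'$ of the observation at $x$. Call $M'$ *plausible* if $\sum_xn^0_x\mathrm{KL}_x\le1$.

**Lemma 3.** *If $M'$ is plausible, then the output under $M$ is correct for $M'$ with probability greater than $1/2$. Consequently, any two plausible models share a correct answer.*

*Proof.* For any event $\mathcal E$ determined at stopping, the change-of-measure inequality ([18]; see [2, Lemma F.1] for MDPs) states that
$$
\sum_x\mathbb E_M[\text{visits to }x]\,\mathrm{KL}_x\ge\mathrm{kl}(\mathbb P_M(\mathcal E),\mathbb P_{M'}(\mathcal E)).
$$
Let $\mathcal E$ be the event that the output is incorrect for $M'$. The left side is at most $\frac18\log(1/\delta)$. If $\mathbb P_M(\mathcal E)\ge1/2$, the right side is at least $\frac12\log(1/\delta)-\log2\ge\frac14\log(1/\delta)$, a contradiction. ∎

We use two perturbations.

- **Mixing.** Replace a reward or transition law $Q$ by $(1-p)Q+pQ'$, with $p\le1/2$. This raises $\mathrm{KL}_x$ by at most $2p$, even if $Q$ was already perturbed. Mixing a reward law with a point mass at $1$, or at $0$, gives two means that differ by $p$.
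- **Tilting.** Let $f=\alpha R+f_2$ be additive, with $|\theta|\operatorname{osc}f\le1/2$. Multiply $\nu_x$ by $1+\theta\alpha(R-r_x)$ and $P_x$ by $1+\theta(f_2-\mathbb E_xf_2)$. Then $\partial_xf'=\theta\,\mathrm{Cov}_x(f,f')$ for every additive $f'$. Since $-\log(1+v)\le-v+v^2$ for $|v|\le1/2$, we have $\mathrm{KL}_x\le\theta^2\mathrm{Var}_xf$. Since $\mathsf h^2\le\mathrm{KL}$, the choice $\ell_x=\theta^2\mathrm{Var}_xf$ is admissible.

### C.2 Proof of Theorem 1(1)

Put $N=|n^0|+1$ and $n=n^0+N\bar\phi+\phi^{\mathrm{unif}}$, where "unif" plays uniformly random actions. Then $|n|=2N$, and $n$ is positive on reachable pairs. The *cost* of $M'$ is $\sum_xn_x\mathrm{KL}_x$. By Lemma 3, the values of $D^\pi$ in any two models of cost at most one differ by at most $2\epsilon$. Fix $\pi\in\Pi$.

**Step 1: condition (3a).** Let $\mathcal J=\{x:|d(x)|>4\epsilon n_x\}$ and $n(\mathcal J)=\sum_{x\in\mathcal J}n_x$. Mix each reward in $\mathcal J$ with weight $p=1/(2\max\{1,n(\mathcal J)\})$. This costs at most one. Choose the point masses once according to the signs of $d$, and once oppositely. Comparing the two models gives $p\sum_{\mathcal J}|d(x)|\le2\epsilon$.

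If $n(\mathcal J)\ge1$, this contradicts the definition of $\mathcal J$. Hence $\sum_{\mathcal J}|d(x)|\le4\epsilon$, and (3a) holds at accuracy $4\epsilon$.

**Step 2: every state has a small difference.** We claim that
$$
\|G'\|_\infty\lesssim N\epsilon\quad\text{for every }M'\text{ of cost at most }1/4.\tag{11}
$$
Mixing all rewards of $M'$ with weight $1/(8HN)$ adds cost at most $1/2$. Choosing the point masses as in Step 1 gives $\|d'\|_1\le16HN\epsilon$. This bounds $|G'(s_1)|$.

For $s$ in a layer $h\ge2$, *divert to $s$*: mix every transition out of layer $h-1$ with a point mass at $s$, with weight $1/(8N)$. Applied to $M'$, this adds cost at most $1/2$. It changes $D'$ by
$$
\frac1{8N}\Big(G'(s)-\sum_{x\text{ in layers}\ge h}d'(x)r'_x\Big).
$$
So $|G'(s)|\le16N\epsilon+\|d'\|_1$, which proves (11). Taking $M'=M$ gives $g\lesssim N\epsilon$.

**Step 3: condition (3b).** Let $\tilde n=n+|d|/\epsilon$. By (10) and Step 2, $\operatorname{osc}\psi_x\le B\epsilon\tilde n_x$ for some $B\lesssim1$. In particular, pairs with $\tilde n_x=0$ can be ignored.

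Fix a layer, and let $W^2$ be the sum of $\mathrm{Var}_x(\psi_x)/\tilde n_x$ over it. If $W>2B\epsilon$, tilt this layer along $\psi_x$ with $\theta_x=1/(\tilde n_xW)$. The cost is at most one, and $D'-D=\mathcal L=W$. Hence $W\le2\epsilon$. In either case $W\lesssim\epsilon$.

Summing over layers gives
$$
\sum_x\frac{\mathrm{Var}_x(\psi_x)}{\epsilon^2n_x+\epsilon|d(x)|}\lesssim1.
$$
Replacing $\epsilon$ by $C_H\epsilon$ divides the left side by at least $C_H$. Together with Step 1, this shows $T_1(C_H\epsilon)\le2N$.

**Step 4: covering the deviations.** Let $x=(z,a)\in\mathcal Z$. Divert to $z$ unless $z=s_1$, so that $d'(x)\ge1/(8N)$. Then mix the reward at $x$ toward $1$ or toward $0$, with weight $\frac14\min\{1,1/n_x\}$. Both models have cost at most one. Comparing them gives
$$
\min\{1,1/n_x\}\le64N\epsilon.\tag{12}
$$
Some policy has a deviation, $n_x\le2N$, and $\epsilon\le1/512$. So (12) implies $N\ge2$, and hence $N\le2|n^0|$. It remains to show that $\min\{T_2(\epsilon),1/\epsilon\}\lesssim N$.

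This is immediate if $64N\epsilon\ge1$, so assume $64N\epsilon<1$. Then $n_x\ge1/(64N\epsilon)>1$ on all deviations, which gives $\kappa\le128N^2\epsilon$. On deviations, Step 1 also gives $\phi^\pi(x)\le4\epsilon(n_x+1)\le8\epsilon n_x$.

Put $m=n^\downarrow$. Use (1), (2), and $\sum_sw^\pi(s)\phi^\pi_s\le H\phi^\pi$ to obtain the coordinatewise bounds
$$
|d|\le16\epsilon m,\qquad\sum_sw^\pi(s)|d_s|\le16H\epsilon m,\qquad|d_s|\le128N\epsilon m,\qquad\phi^\pi\le\bar\phi+|d|\le\frac{2m}N.\tag{13}
$$

**Step 5: the term $\chi$.** Fix a state $s$ and a layer. Let $W^2$ be the sum of $d_s(x)^2\sigma_x^2/m_x$ over that layer. If $W>128HN\epsilon$, then (13) allows us to tilt the layer along $R+\bar V$ with $\theta_x=d_s(x)/(2m_xW)$. The cost is at most $1/4$, and $\langle d_s,u\rangle=W/2$.

By the one-layer form of (7), $G'(s)-G(s)\ge W/2-2g$. So (11) gives $W\lesssim N\epsilon$ in either case. Summing over layers,
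$$
\Sigma_m(s,s)\lesssim(N\epsilon)^2.\tag{14}
$$
Since $|m|\lesssim N$, this gives $\chi\lesssim N^3\epsilon^2$.

**Step 6: the term $\zeta$.** We show that $(F_y^\top\Gamma_mF_y)^{1/2}\lesssim\epsilon$ whenever $\sum_xm_xy_x^2\le1$. By (8) and (14), every such $y$ has $\|F_y\|_\infty\lesssim N\epsilon$. The quantity to be bounded is a seminorm in $y$, so we may split the coordinates of $y$ into $H+1$ groups and treat them separately.

*Large coordinates.* Suppose $y$ is supported where $|y_x|>\sigma_x/H$. Then $|F_y(s)|\le H\langle|d_s|,y^2\rangle$. By (13), $\sum_sw^\pi(s)|F_y(s)|\lesssim\epsilon$. Therefore
$$
F_y^\top\Gamma_mF_y\le\frac2N\sum_sw^\pi(s)F_y(s)^2\le\frac2N\|F_y\|_\infty\sum_sw^\pi(s)|F_y(s)|\lesssim\epsilon^2.
$$

*Small coordinates.* Suppose $y$ is supported on one layer $k$, with $|y_x|\le\sigma_x/H$. Fix a layer $h$, and let $W^2$ be the sum of $\phi^\pi(x)^2\mathrm{Var}_x(F_y)/m_x$ over it. Since $F_y$ vanishes after layer $k$, we may assume $h<k$. We may also assume $W>4\|F_y\|_\infty/N$, as otherwise $W\lesssim\epsilon$.

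Form $M'$ by two tilts:

- Tilt layer $k$ along $R+\bar V$, with $\theta_x=y_x/(2\sigma_x)$.
- Tilt layer $h$ along $F_y$, with $\theta_x=\phi^\pi(x)/(2m_xW)$.

Both are valid by our assumptions and (13). Their admissible vector satisfies $\langle m,\ell\rangle\le1/2$, so $|D'-D|\le2\epsilon$. The term $\mathcal L$ is the sum of the changes caused by each tilt alone, so $|\mathcal L|\le4\epsilon$.

By Cauchy–Schwarz, $|u_x|\le\sigma_x\sqrt{\ell_x}$. Hence (5) applies with the vector $y^\circ=u/\sigma$. From $\langle n,b\rangle\le2$, Step 4 and (14), we get
$$
\sum_{x\in\mathcal Z}\phi^\pi(x)b_x\le16\epsilon,\qquad\langle\phi^\pi,\ell\rangle\le\frac2N,\qquad g+\|F_{y^\circ}\|_\infty+\max_{x\in\mathcal Z}b_x\lesssim N\epsilon.
$$
So (5) gives $|\langle\phi^\pi,\partial F_{y^\circ}\rangle|\lesssim\epsilon$. Now $F_{y^\circ}=F_y/2$ on layer $h+1$, and $F_{y^\circ}=0$ on layer $k+1$. This inner product therefore equals $W/4$, and $W\lesssim\epsilon$.

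Summing over layers and groups, (8) gives $\lambda_{\max}(\Gamma_m\Sigma_m)\lesssim\epsilon^2$. Hence $\zeta\lesssim N\epsilon$.

The allocations $n$ and $m$ do not depend on $\pi$. Steps 2, 4, 5 and 6 thus give $T_2(\epsilon)\lesssim N$. Together with Step 3, we obtain $T(C_H\epsilon)\lesssim N\le16\,\mathbb E_M[\tau]/\log(1/\delta)$. ∎

## D Analysis of Algorithm 1

The definition of $\ell$ gives, coordinatewise,
$$
\ell(M',M)\le2\ell(M,M'),\qquad\ell(M,M'')\le2\ell(M,M')+2\ell(M',M'').\tag{15}
$$
For both, substitute $\mathrm{sd}'\le\mathrm{sd}+\sqrt{\ell(M,M')}$ or its reverse into the condition on means. For the second, this shows that $\sqrt\ell$ satisfies the triangle inequality.

**Lemma 4.** *Collect $J$ independent episodes with visitation vector $\mu$. Let $J_x$ be the counts and $\widetilde M$ the empirical model, arbitrary at unvisited pairs. Write $\beta=\beta(J,\delta)$.*

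1. *With probability at least $1-\delta$, $\sum_xJ_x\ell_x(M,\widetilde M)\le\beta$.*
2. *With probability at least $0.99$, $J\langle\mu,f\rangle\le2\sum_xJ_xf_x+\beta$ for all $0\le f\le2$.*

*Proof.* Give each pair an independent sequence of observations, revealed on successive visits. For the first $j\ge2$ observations, we use three standard bounds.

- Bernstein's inequality gives $|\tilde r-r|\le\mathrm{sd}\sqrt{2v/j}+v/j$, except with probability $2e^{-v}$.
- By [19, Theorem 10], the square root of the unbiased sample variance is within $\sqrt{2v/(j-1)}$ of $\mathrm{sd}$, except with probability $2e^{-v}$. It is within $1/j$ of the empirical standard deviation.
- The method of types gives $\mathsf h^2(P,\tilde P)\le\mathrm{KL}(\tilde P\|P)\le v/j$, except with probability $(j+1)^Se^{-v}$.

The case $j=1$ is covered by $\ell\le2$. By a union bound, the maximum over $j\le J$ of $j$ times the divergence at $x$ is stochastically dominated by $C(S\log(2J)+E_x)$, with $E_x$ standard exponential. These maxima are independent across $x$, so a Chernoff bound for $\sum_xE_x$ proves part 1.

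For part 2, the multiplicative Chernoff bound gives $J\mu_x\le2J_x+C\log(2SAH)$ for all $x$, with probability at least $0.99$. Multiply by $f_x$ and sum. ∎

**The pilot.** Theorem 3.3 of [20] provides the following. Using $\mathrm{poly}(S,A,H)\gamma^{-1}\log^3(2/\gamma)$ episodes, one finds with probability $0.99$ a mixture of policies whose visitation vector $\mu$ satisfies $\phi^\omega(s,a)\le2SAH\mu(s,a)$. This holds for all $\omega$ and $a$, and all $s$ that some policy reaches with probability at least $\gamma$.

Take $\gamma=1/(4SH^3N_k)$. Run the mixture for the least $J\ge12SAH^3N_k\beta(J,0.01)$ episodes, and let $\widehat M$ be the empirical model. By Lemma 4, with total probability at least $0.97$,
$$
\max_\omega\mathsf L_\omega(M,\widehat M)\le\frac{6SAH\beta}J+2SH\gamma\le\frac1{H^2N_k}.
$$

**Proof of Proposition 2.** By Lemma 4(1), the set used for verification in epoch $k$ contains $M$ except with probability $\delta_k$. Summing over $k$ proves correctness.

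Suppose the pilot succeeds. Lemma 2(1) and (15) give, for all $\omega$ and $M'$,
$$
\mathsf L_\omega(M,M')\le4\mathsf L_\omega(\widehat M,M')+\frac{12}{N_k},\qquad
\mathsf L_\omega(\widehat M,M')\le4\mathsf L_\omega(M,M')+\frac{12}{N_k}.
$$
If $N_k\ge76N$, the first inequality shows that the certificate's policy is a valid choice in the design step. So that step returns some $\omega$.

On the events of Lemma 4, every $M'$ in the verification set satisfies $\sum_xJ_x\ell_x(M,M')\le6\beta$, by (15). Hence $\mathsf L_\omega(M,M')\le13\beta/J\le1/N_k$. The second inequality gives $\mathsf L_\omega(\widehat M,M')\le16/N_k$, so the algorithm stops.

Thus each epoch with $N_k\ge76N$ is final with conditional probability at least $0.95$. Epoch $k$ uses at most $C2^k(\log(1/\delta)+\mathrm{poly}(S,A,H)k^3)$ episodes. Summing over $k$ proves the bound. ∎

## E The Class of All Policies: Proof of Theorem 2

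### E.1 Upper bound

Fix $t>0$. Let $m$ be the sum of three allocations:

- one of size $O(H^2\rho_\Pi)$, ensuring $(\sum_xd^\pi(x)^2/m_x)^{1/2}\le\max\{\epsilon,\Delta(\pi)\}/(8H)$ for all $\pi$;
- $n^\downarrow$, where $n$ is $16H^3$ times an allocation attaining $\kappa(t)$;
- $(4H^3t/\epsilon)\bar\phi$.

Let $\ell=\ell(M,M')$ satisfy $\langle m,\ell\rangle\le1$. We show that $\pi^\star$ is $\epsilon$-optimal in $M'$.

Let $V'^\star$ and $\Delta'_x$ be the optimal values and action gaps of $M'$. Put $v_x=\partial_x(R+V'^\star)$, so that $|v_x|\le2H\sqrt{\ell_x}$ by (6). Let $M''$ have the original transitions $P$ and mean rewards $r+v$. Since $r+v+PV'^\star=r'+P'V'^\star$, the models $M''$ and $M'$ have the same optimal $Q$-function. The suboptimality of $\pi^\star$ in $M''$ is therefore
$$
\langle\bar\phi,\Delta'\rangle=\max_\pi\big(\langle d^\pi,v\rangle-\Delta(\pi)\big)\le\epsilon/4,
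$$
by Cauchy–Schwarz and the first allocation.

Next, let $x=(s,a)$ with $a\ne\pi^\star(s)$. By (2), $b_x\le2/n_x$. So the advantage of $x$ relative to $\pi^\star$ in $M''$ is
$$
-\Delta_x+\langle\bar\phi_x-\bar\phi_s,v\rangle\le-\Delta_x+2H\sqrt{2Hb_x}\le-\Delta_x+\max\{\Delta_x,t\}\le t.
$$
By (1), $\pi^\star$ is $Ht$-optimal from every state of $M''$. Thus $\Delta'_x\le Ht$ on every pair $(s,\pi^\star(s))$. Applying Lemma 2(1) to these pairs bounds the suboptimality of $\pi^\star$ in $M'$:
$$
\langle\bar\phi',\Delta'\rangle\le\frac\epsilon2+2H^3t\,\langle\bar\phi,\ell\rangle\le\epsilon.
$$
This is a certificate of size $O(H^2\rho_\Pi+H^4\kappa(t)+H^3t/\epsilon)$.

For $t=1$ the second allocation can be omitted, because $\Delta'\le H$ always holds. Optimizing over $t$ and applying Proposition 2 proves the upper bound. ∎

### E.2 Lower bound

Use $n^0$ and Lemma 3 from Appendix C. Put $N=|n^0|+1$ and $t=16N\epsilon$. If $t>1/8$, then $|n^0|\ge c/\epsilon$ and we are done. Assume $t\le1/8$.

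**The term $K$.** At each state $s$, at most one action is chosen by the output policy with probability greater than $1/2$. Call it *exceptional*. Let $x=(s,a)$ be any other pair. We modify $x$ so that its optimal $Q$-value is at least $V^\star(s)+t$.

- If $\Delta_x+t\le1/8$, raise its mean reward by $\Delta_x+t$.
- Otherwise, set its mean reward to $15/16$. Replace $P_x$ by $(1-p)P_{(s,\pi^\star(s))}+pP_x$, with $p=1/(16H)$. The new $Q$-value is at least $V^\star(s)+3/16-1/16$.

In the first case, $\mathrm{KL}_x\le\frac{64}7(\Delta_x+t)^2$. In the second, $\mathrm{KL}_x\le\log(256H)$ and $\max\{\Delta_x,t\}>1/16$. So in both cases
$$
\mathrm{KL}_x\le CH\min\{1,\max\{\Delta_x,t\}^2\}.
$$
If $s\ne s_1$, also divert to $s$ with weight $1/(8N)$. This adds at most $1/4$ to the divergence weighted by $n^0$. Every policy avoiding $a$ at $s$ is now suboptimal by at least $t/(8N)=2\epsilon$. By Lemma 3, this model is not plausible. Hence
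$$
n^0_x\ge\frac cH\max\big\{1,\max\{\Delta_x,t\}^{-2}\big\}.\tag{16}
$$
In particular, $N\le CH|n^0|$.

For each layer, add to $n^0$ a copy of itself modified to play the exceptional actions on that layer. An exceptional action then receives at least the $n^0$-weight of every other action at its state. If it differs from $\pi^\star(s)$, this includes the weight $c/(Ht^2)$ that (16) assigns to $\pi^\star(s)$.

After scaling by $CH$, we obtain an allocation $n\ge n^0$ of size $O(H^2N)$. It is feasible for $\kappa(t)$ and has $n_x\ge1$ everywhere. Thus $K\le\kappa(t)+16N=O(H^2N)$.

**The term $\rho_\Pi$.** Fix $\pi$ with $W^2=\sum_xd^\pi(x)^2/n_x>0$, and let $y_x=d^\pi(x)/(n_xW)$. Then $\sum_xn_xy_x^2=1$, so $|y_x|\le1$. The Bernoulli models with means $r\pm y/8$ have $\mathrm{KL}_x\le y_x^2/7$. Both are plausible, so they share an $\epsilon$-optimal policy $\hat\pi$.

Compare $\hat\pi$ with $\pi$ in the first model and with $\pi^\star$ in the second, and add the two inequalities:
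$$
2V^\star(s_1)\ge2V^{\hat\pi}(s_1)\ge2V^\star(s_1)-\Delta(\pi)+\frac W8-2\epsilon.
$$
So $W\le24\max\{\epsilon,\Delta(\pi)\}$ for every $\pi$, and $\rho_\Pi\le576|n|=O(H^2N)$.

Combining the two bounds gives $\rho_\Pi+K\le CH^3|n^0|$. Since $|n^0|=8\mathbb E_M[\tau]/\log(1/\delta)$, this proves the lower bound. ∎
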